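# Derivative Convergence Rates for Least Squares Feedforward Networks with Spare Hidden Units

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

McCaffrey and Gallant showed that a cosine squasher network, trained by least squares under bounds on its weights, estimates an $m$ times differentiable function at an $L_2$ rate approaching $n^{-1/2}$ for large $m$. They asked for corresponding rates for derivatives. We show that the limiting rate for the gradient of their estimator is $n^{-3/10}$, although the optimal rate approaches $n^{-1/2}$. Suppose that the errors are normal, the input density is continuous and positive on the closed input cube, and $m$ is large relative to the dimension. Then, for every regression function in their class and every least squares solution, the $L_2$ error of the gradient is $n^{-3/10+O(1/m)}$ and that of the second derivatives is $n^{-1/10+O(1/m)}$, with probability tending to one. These are both upper and lower bounds. They follow from a theorem for networks whose width and weight bound diverge no faster than a small power of $n$, and in which a vanishing fraction of the units suffices to approximate the regression function. For rectified linear units the same theorem gives the limiting gradient rate $n^{-1/6}$. The proof shows that least squares must spend its spare units on narrow ridges of noise.

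**Key words:** Nonparametric Regression, Derivative Estimation, Lower Bounds, Cosine Squasher

## 1. Introduction.

A network is often fitted for the sake of its derivatives. Hornik, Stinchcombe and White (1990) showed that networks can approximate a function together with its derivatives. Gallant and White (1992) proved that the derivatives are estimated consistently when training is constrained by a Sobolev norm. McCaffrey et al. (1992) and Shintani and Linton (2004) estimate Lyapunov exponents from the gradient of a fitted network.

McCaffrey and Gallant (1991) study least squares over cosine squasher networks, constraining only the number of units and the size of the weights. For a function of $d$ variables with square integrable derivatives of order $m$, they bound the $L_2$ error by $O_p(n^{-m/(2m+d+5)+\epsilon})$ for every $\epsilon>0$. They close by asking for rates in norms that control derivatives. The optimal rate for derivatives of order $j$ is $n^{-(m-j)/(2m+d)}$ (Stone, 1982). One might therefore expect every fixed derivative of their estimator to converge at nearly the rate $n^{-1/2}$ when $m$ is large.

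Later work has not, to our knowledge, determined the rate for the gradient of such an estimator. Chen and White (1999) improved the $L_2$ rates of network sieves. Ding et al. (2024) and Li and Lu (2024) give upper bounds for the derivatives of penalized networks. Ding et al. (2026) study uniform convergence of deep networks and the benefit of smooth activations. The preprint arXiv:2612.09358 treats the sup-norm error of least squares and includes a worst case lower bound for univariate networks. Our question concerns the error of a given estimator at each fixed smooth function.

We show that the expectation above is false. With normal errors, a continuous positive input density and large $m$, the gradient of the McCaffrey–Gallant estimator has error $n^{-3/10+O(1/m)}$ at every function in their class, including the zero function.

The exponent comes from the jump in the second derivative of the cosine squasher. Four units with moderate weights can form a ridge of width $w$ and height $w^2$. The noise averaged over this ridge has size $(nw)^{-1/2}$, and the two heights agree at $w=n^{-1/5}$. An error of size $n^{-1/2}$ at that scale has a gradient of size $n^{-3/10}$.

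That redundant units can gain a multiple of $\log n$ in likelihood by forming narrow bumps is due to Hagiwara (2002) and Fukumizu (2003); see also Hagiwara and Fukumizu (2008). To draw a conclusion about every least squares solution, we must prove that no appreciably smoother network fits as well. This requires the sharp constant in the gain at each scale, and it is the main work of the paper. The argument uses the near orthogonality of ridge functions, familiar from Makovoz (1996), Candès (1999) and Siegel and Xu (2024). Taylor expansion in the weights is also used in the last of these papers.

Section 2 describes the model and states the main theorem. Section 3 counts the networks that are smooth at a given scale. Section 4 supplies the probabilistic results and applies the theorem to the estimator of McCaffrey and Gallant. Section 5 discusses what remains open. All proofs are in the Mathematical Appendix.

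## 2. Background.

The training set satisfies
$$y_t=f(x_t)+e_t,\qquad t=1,\dots,n.$$
The $x_t$ are independent with distribution $\mu$ on the cube $\mathcal X=(\epsilon,2\pi-\epsilon)^d$, where $0<\epsilon<\pi$. The density of $\mu$ is continuous and positive on the closure of $\mathcal X$. The $e_t$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$, and are independent of the inputs.

We write $\|\cdot\|_2$ and $\|\cdot\|_{2,\mu}$ for the norms of $L_2(\mathcal X)$ and $L_2(\mu)$, which are equivalent. The $L_2$ Sobolev space of order $s$ on $\mathcal X$ is $W^s$, and $D^ju$ is the array of partial derivatives of $u$ of order $j$.

Let $\Lambda(q,\Delta)$ be the set of networks
$$g(x)=\beta_0+\sum_{i=1}^q\beta_i\psi(\gamma_i\cdot x+\gamma_{i0}),\qquad \sum_{i=0}^q|\beta_i|\le\Delta,\qquad \sum_{i=1}^q\sum_{j=0}^d|\gamma_{ij}|\le q\Delta .$$
We treat two kinds of activation function.

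**Case S.** $\psi$ is the cosine squasher of Gallant and White (1988). It equals $(1+\sin u)/2$ on $[-\pi/2,\pi/2]$, zero to the left and one to the right. Put $k=2$ and $P=d+1$.

**Case R.** $\psi(u)=u_+^k$ for an integer $k\ge1$. Put $P=d$.

In both cases let
$$c_\psi=\frac{2P}{(k+2)(2k+1)}.$$
For the cosine squasher, $c_\psi=(d+1)/10$.

A least squares network $\hat g_n$ is any minimizer of $\sum_t[y_t-g(x_t)]^2$ over $\Lambda(q,\Delta)$, where $q=q_n$ and $\Delta=\Delta_n$ are nonrandom.

**Theorem 1.** There are positive constants $\eta_0$ and $C_0$, depending only on $d$ and $\psi$, with the following property. Let $0<\eta\le\eta_0$, and assume:

i. $q\to\infty$, $\Delta\to\infty$, and $q\Delta\le n^\eta$ for large $n$.

ii. There are $q_0=o(q)$ and nonrandom networks $g_0\in\Lambda(q_0,\Delta/2)$ with $\|f-g_0\|_2^2=o(q\log n/n)$.

iii. $f\in W^s$ for every $s<k+\frac12$.

Then, with probability tending to one, every least squares network satisfies

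a. for $1\le j\le k$,
$$n^{-\frac12+\frac{j}{2k+1}-C_0\eta}\le\|D^j(\hat g_n-f)\|_{2,\mu}\le n^{-\frac12+\frac j{2k+1}+C_0\eta};$$

b. for $0\le j\le k$,
$$\|D^j(\hat g_n-f)\|_\infty\ge n^{-\frac{k-j}{2k+1}-C_0\eta};$$

c.
$$\left|\frac{n\|\hat g_n-f\|_{2,\mu}^2}{\sigma^2q\log n}-c_\psi\right|\le C_0\sqrt\eta.\qquad\square$$

Condition ii says that most units are spare. Section 4 shows that, for large $m$, the choice of $q$ and $\Delta$ made by McCaffrey and Gallant satisfies it for every function in their class.

Below, $C_0$ denotes constants depending only on $d$ and $\psi$. Other constants, written $C$ or $c$, may also depend on $\eta$ and on the model. Constants may change from line to line. Inequalities are asserted for all large $n$, with $\eta_0$ sufficiently small.

## 3. A bound on the number of smooth networks.

Put $M=n^{(k+3)\eta}$ and $q'=q+q_0$. Fix an integer $N>k$ with $M^N\ge n^{12}$. Let $\mathcal N$ be the set of networks with $q'$ units, with $\sum|\beta_i|\le2\Delta$, and with each vector $\theta_i=(\gamma_{i0},\gamma_i)$ of $\ell_1$-norm at most $n^\eta$. It contains $\hat g_n$ and $\hat g_n-g_0$.

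In Case S let $T(u)=(1-\cos u_+)/2$, so that
$$\psi(u)=T(u+\pi/2)+T(u-\pi/2).$$
In Case R let $T=\psi$, and use homogeneity to rewrite each unit with $|\theta_i|_\infty=1$. One coordinate of $\theta_i$ is then $\pm1$. Once that coordinate is specified, $\theta_i$ lies in an affine space of dimension $P$, as it does in Case S.

A *kink* is the composition of $T$ with an affine function. Each unit consists of two kinks in Case S and one in Case R. A network $h\in\mathcal N$ is a constant plus a combination of at most $M$ kinks, whose coefficients have absolute sum at most $M$. The $k$th derivatives of a kink are bounded, and they are smooth on each side of a hyperplane. The weight bounds therefore give
$$\|D^jh\|_\infty\le M\quad(0\le j\le k),\qquad \|D^kh(\cdot+z)-D^kh\|_{L_2(\mathcal X\cap(\mathcal X-z))}\le M|z|^{1/2}.\tag{1}$$

Let $\delta_z^Nu(x)=\sum_{i=0}^N(-1)^{N-i}\binom Ni u(x+iz)$. The modulus of smoothness is
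$$\omega(u,r)=\sup_{|z|\le r}\|\delta_z^Nu\|_{L_2(\mathcal X\cap(\mathcal X-Nz))}.$$
Writing differences as integrals of derivatives, and using (1), gives
$$\omega(u,r)\le Cr^j\|D^ju\|_2\quad(0\le j\le k),\qquad \omega(h,r)\le CMr^{k+1/2}\quad(h\in\mathcal N).\tag{2}$$

**Theorem 2.** Let $r=M^{-J}\ge1/n$, where $J$ is a positive integer. There are a set $\mathcal X_n\subset\mathcal X$, whose complement has measure $O(n^{-2})$, and a family $\mathcal V$ of linear spaces of bounded functions on $\mathcal X_n$, with the following properties. Each space has dimension at most $Cq$, and
$$\log\#\mathcal V\le q'\Big[\frac P{k+2}\log\frac1r+C_0\log M\Big].$$
For each $h\in\mathcal N$ there is a function $v$ in one of these spaces with
$$\sup_{\mathcal X_n}|h-v|\le\frac1M,\qquad \|h-v\|_{L_2(\mathcal X_n)}\le C\omega(h,r)+\frac CM\|h\|_2+\frac1n.\qquad\square$$

The essential feature is the divisor $k+2$. The precise position of a kink matters only when $k+1$ other kinks lie close to it, and one description then serves them all.

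Near the boundary even one kink can form a narrow spike, so we work in rescaled boxes. Fix $J'$ with $M^{-J'}\le n^{-2}$. A *frame* is an affine map $A$ that sends the origin to a vertex of $\mathcal X$ and the $i$th coordinate vector along the $i$th edge at that vertex, to the fraction $M^{-j_i}$ of its length. Here $j_i\in\{0,\dots,J'\}$, so the number of frames is bounded. Put
$$U=\Big(\frac1{2M},\frac12\Big)^d,\qquad U'=\Big(\frac1{4M},\frac34\Big)^d.$$
The boxes $A(U)$ are disjoint. Their union is $\mathcal X_n$.

In a frame, a kink has the form
$$T(c\cdot(1,y))=T(\lambda u\cdot(1,y)),\qquad \lambda=|c|_\infty,\quad |u|_\infty=1.$$
We have $\lambda\le Cn^\eta$ in Case S and $\lambda\le C$ in Case R. Hence, for fixed $a$ and $b$,
$$|\partial_\lambda^a\partial_t^bT(\lambda t)|\le CM^b\qquad(0<|t|\le C).\tag{3}$$
The kink is *active* if the hyperplane $u\cdot(1,y)=0$ meets $[0,1]^d$. Writing $u=(u_0,u')$, we then have $|u'|_1\ge1$. The distance between two active kinks is $\min_\pm|u\pm\tilde u|_\infty$.

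The first lemma says that separated kinks cannot cancel each other's roughness.

**Lemma 1.** Let $h\in\mathcal N$ and $0<\rho\le1/M$. Let $F$ be the part of $h\circ A$ formed by a set of active kinks at distance greater than $\rho$ from all the other active kinks. Then
$$|\det A|^{1/2}\sup_{|z|\le\rho/M^2}\|\delta_z^NF\|_{L_2(U')}\le\omega(h,\rho)+Cn^{-5}.\qquad\square$$

The second says that $k+1$ kinks cannot concentrate their roughness at a fine scale.

**Lemma 2.** Let $F$ be the part of $h\circ A$ formed by at most $k+1$ kinks, where $h\in\mathcal N$, and let $0<s\le M^{-3}$. Then
$$\sup_{|z|\le s/M^4}\|\delta_z^NF\|_{L_2(U)}\le\frac C{M^2}\sup_{|z|\le s}\|\delta_z^NF\|_{L_2(U')}+Cn^{-5}.\qquad\square$$

For $1\le j\le J$, join two active kinks in a frame if their distance is at most $M^{-j}$. The connected components are the *$j$-clusters*. The *level* of a kink is the largest $j$ for which its $j$-cluster has at least $k+2$ members. The level is zero if there is no such $j$ or if the kink is inactive.

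The *basic forms* of a unit are its weights $\gamma_{i1},\dots,\gamma_{id}$ and the arguments of its kinks at the vertices of $\mathcal X$. They are affine functions of $\theta_i$. In every frame, each coordinate of $c$ is a fixed multiple of a basic form. A network is *generic* if all its basic forms have absolute value at least $n^{-4}$.

Any $h\in\mathcal N$ can be made generic by moving each $\theta_i$ at most $n^{-3}$ within its affine space, because the excluded slabs fill a fraction $O(1/n)$ of that ball. This changes $h$ by at most $n^{-2}$ uniformly. Let $\mathcal N'$ be the set of generic networks so obtained. The preceding bounds and lemmas apply to them as well.

**Lemma 3.** The set $\mathcal N'$ can be divided into at most $M^{C_0q'}r^{-Pq'/(k+2)}$ classes with the following property. Let $h$ and $\bar h$ be in the same class. In any frame, let a kink of $h$ have vector $c$ and level $\ell$, and let $b$ be the first index with $|c_b|=|c|_\infty$. Then the corresponding vector $\bar c$ of $\bar h$ satisfies
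$$|\bar c_b/c_b-1|\le CM^{-8},\qquad |\bar c/\bar c_b-c/c_b|_\infty\le CM^{-\ell-8}.\qquad\square$$

## 4. Convergence of derivatives.

Put $H=q\log n$, $\langle e,u\rangle=\sum_te_tu(x_t)$ and $|u|_n^2=\sum_tu(x_t)^2$. The amount by which $u$ reduces the sum of squared errors is
$$G(u)=2\langle e,u\rangle-|u|_n^2.$$
We first record two standard uniform inequalities.

**Lemma 4.** Let $\mathcal F_n$ be a nonrandom class of bounded functions having an $n^{-2}$-net in the sup norm with at most $e^{CH}$ members. With probability tending to one, all $u\in\mathcal F_n$ satisfy
$$|\langle e,u\rangle|\le C\sqrt H\,|u|_n+1,\qquad \big|\,|u|_n-\sqrt n\|u\|_{2,\mu}\big|\le C\sqrt H\,\|u\|_\infty+1.\qquad\square$$

The next lemma shows how much noise the spare units can fit.

**Lemma 5.** Under Conditions i and ii, with probability tending to one there is a network $h^*$ such that $g_0+h^*\in\Lambda(q,\Delta)$, $|h^*|_n^2\le CH$, and
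$$G(h^*)\ge\sigma^2q\,(c_\psi\log n-C_0\log M).\qquad\square$$

By Theorem 2, a network that is smooth at scale $r$ can gain little more than $2\sigma^2qP\log(1/r)/(k+2)$. This falls short of Lemma 5 when $r$ is appreciably larger than $n^{-1/(2k+1)}$. The proof of Theorem 1 makes this comparison precise.

We now turn to the estimator of McCaffrey and Gallant (1991, Corollary 1), which uses the cosine squasher with
$$q=\lceil n^{(d+1)/(2m+d+5)}\rceil,\qquad \Delta=q^{2/(d+1)}\log n.\tag{4}$$
Their Fourier approximation bound is too weak to give Condition ii, so we use another construction.

**Lemma 6.** In Case S, let $m\ge4d+2$ and let $q$ and $\Delta$ be given by (4). Then every $f\in W^m$ satisfies Condition ii. $\square$

**Corollary 1.** In the model of Section 2 with the cosine squasher, there are $m_0$ and $C_0$, depending only on $d$, such that the following holds. Let $m\ge m_0$ and $f\in W^m$, and choose $q$ and $\Delta$ by (4). With probability tending to one, every least squares network satisfies
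$$n^{-3/10-C_0/m}\le\|D(\hat g_n-f)\|_{2,\mu}\le n^{-3/10+C_0/m},$$
$$n^{-1/10-C_0/m}\le\|D^2(\hat g_n-f)\|_{2,\mu}\le n^{-1/10+C_0/m},$$
$$\|\hat g_n-f\|_\infty\ge n^{-2/5-C_0/m},\qquad\|D(\hat g_n-f)\|_\infty\ge n^{-1/5-C_0/m}.$$
Moreover, $\|\hat g_n-f\|_{2,\mu}^2$ lies between two positive constant multiples of $n^{-(2m+4)/(2m+d+5)}\log n$. $\square$

**Corollary 2.** In the model of Section 2, let $\psi(u)=u_+$ and let $f$ be a fixed network with this activation. Suppose that $q,\Delta\to\infty$ and $q\Delta=n^{o(1)}$. Then every choice of least squares networks satisfies
$$\|\hat g_n-f\|_{2,\mu}=n^{-1/2+o_p(1)},\qquad\|D(\hat g_n-f)\|_{2,\mu}=n^{-1/6+o_p(1)}.\qquad\square$$

## 5. Summary and Directions for Further Research.

For large $m$, and for the errors and inputs considered here, Corollary 1 shows how far the results of McCaffrey and Gallant can be improved for their estimator. In the exponent of the squared $L_2$ error, the numerator $2m$ can be raised to $2m+4$, up to a logarithmic factor, and no further. The approach to $n^{-1/2}$ does not extend to the sup norm or to derivatives. Our model satisfies their assumptions, so the lower bounds restrict any theorem proved in their setting.

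The obstruction is the finite smoothness of the activation function. Suppose instead that $\psi$ has bounded derivatives of all orders and that $f\in W^s$. The interpolation inequality used below then turns an $L_2$ error of $n^{-1/2+O(\eta)}$ into a gradient error of at most $n^{-1/2+O(\eta+1/s)}$.

Several questions remain. We have not computed $m_0$ or the term $O(1/m)$, and our sup-norm results are lower bounds only. The theorem concerns global minimizers with normal errors and spare units. It does not cover widths selected from the data, which may remove the spare units. Nor does it cover widths and weight bounds that grow like large powers of $n$.

## Mathematical Appendix.

We use Bernstein's inequality and three facts about centered normal vectors; see Boucheron, Lugosi and Massart (2013).

- The variance of the maximum is at most the largest coordinate variance.
- The expected maximum does not decrease when all the variances of differences increase (the Sudakov–Fernique inequality).
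- The projection of a standard normal vector on a space of dimension $a$ has length greater than $\sqrt a+\sqrt{2t}$ with probability at most $e^{-t}$.

The first proof uses Theorem 2 and Lemmas 4 and 5, whose proofs do not depend on it.

**Proof of Theorem 1.** All assertions hold with probability tending to one, simultaneously for all minimizers. Put $\hat h=\hat g_n-g_0$ and $\zeta=f-g_0$. By Markov's inequality, $|\zeta|_n^2=o_p(H)$. Whenever $g_0+h\in\Lambda(q,\Delta)$, the definition of $\hat g_n$ gives
$$G(\hat h)\ge G(h)-2|\zeta|_n(|\hat h|_n+|h|_n).$$
Rounding the weights shows that Lemma 4 applies to $\mathcal N$. Taking $h=0$ gives $|\hat h|_n\le C\sqrt H$. Taking $h=h^*$ then gives
$$G(\hat h)\ge\sigma^2q\,(c_\psi\log n-C_0\log M).\tag{5}$$
Here and below, terms $o_p(H)$ can be absorbed in $\sigma^2q\log M$, which is a fixed multiple of $H$.

By Lemma 4 and (1), $\|\hat h\|_2\le CM\sqrt{H/n}$. If $\|\hat h\|_\infty=a$, the Lipschitz bound in (1) shows that $|\hat h|\ge a/2$ on a set of measure at least $c\min\{1,(a/M)^d\}$. Since $\eta_0$ is small, it follows that $a=o(1)$. A second application of Lemma 4 yields
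$$\sqrt n\,\|\hat h\|_{2,\mu}=|\hat h|_n+o(\sqrt H).\tag{6}$$

Let $r$ be as in Theorem 2, and put
$$t_r^2=q\Big[\frac{2P}{k+2}\log\frac1r+C_0\log M\Big].$$
All inputs lie in $\mathcal X_n$. Condition on them and take a union bound over $\mathcal V$. Since $q'/q\to1$ and the dimensions are $O(q)=o(H)$, we obtain $\langle e,v\rangle\le\sigma t_r|v|_n$ for every $v$ in every space of $\mathcal V$, provided $C_0$ is large enough.

Lemma 4 applies to the differences $h-v$ of Theorem 2, extended by zero outside $\mathcal X_n$. Indeed, these $v$ have sup norm at most $2M$ and lie in at most $e^{CH}$ spaces of dimension at most $Cq$. For the function $v$ associated with $\hat h$, it follows from (6) that
$$|\hat h-v|_n\le C\sqrt n\,\omega(\hat h,r)+o(\sqrt H).$$
Also, $\langle e,\hat h\rangle\le\sigma t_r|\hat h|_n+C\sqrt H\,|\hat h-v|_n+1$. Hence
$$G(\hat h)\le\sigma^2t_r^2-(|\hat h|_n-\sigma t_r)^2+C\sqrt{nH}\,\omega(\hat h,r)+o(H).\tag{7}$$
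We use (7) at two scales, one on each side of $w_0=n^{-1/(2k+1)}$.

*Part c.* Choose $r\in[w_0/M^2,w_0/M]$. By (2), $\omega(\hat h,r)\le Cn^{-1/2}$. Also, $|t_r^2-c_\psi H|\le C_0\eta H$. Comparing (5) and (7) gives
$$(|\hat h|_n-\sigma t_r)^2\le C_0\sigma^2\eta H.$$
Part c follows from (6) and Condition ii.

*The lower bounds.* Choose $r\in[w_0M^{C_1},w_0M^{C_1+1}]$. We take $C_1$, depending only on $d$ and $\psi$, so large that the right side of (5) exceeds $\sigma^2t_r^2$ by at least $\sigma^2q\log M$. Since $\eta_0$ is small, $r\le M^{-2}$. Now (7) forces
$$\omega(\hat h,r)\ge c\sqrt{H/n}.\tag{8}$$
Since $\omega(\zeta,r)\le2^N\|\zeta\|_2=o(\sqrt{H/n})$, the same bound holds for $\hat g_n-f$. By (2),
$$\|D^j(\hat g_n-f)\|_2\ge c\,r^{-j}\sqrt{H/n},$$
which is the lower bound in part a.

Choose $|z|\le r$ attaining at least half the supremum in (8). Let $E$ be the set of points within $Nr$ of the hyperplane of some kink of $\hat h$. Its measure is at most $Cqr$. Outside $E$ we have $|\delta_z^N\hat h|\le CM(Mr)^N\le1/n$. Thus $\delta_z^N\hat h$, and hence $\delta_z^N(\hat g_n-f)$, has $L_2$-norm at least $c\sqrt{H/n}$ on $E\cap(\mathcal X-Nz)$. Consequently
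$$Cr^j\|D^j(\hat g_n-f)\|_\infty\ge\|\delta_z^N(\hat g_n-f)\|_\infty\ge c(nr)^{-1/2}.$$
This proves part b.

*The upper bound.* Let $s=k+\frac12-\eta$. Inserting (1) in the double integral that defines the $W^s$-norm gives $\|\hat g_n\|_{W^s}\le CM$. Apply the Sobolev interpolation inequality
$$\|u\|_{W^j}\le C\|u\|_2^{1-j/s}\|u\|_{W^s}^{j/s}$$
to $u=\hat g_n-f$. By part c and Condition iii, the right side is at most $CM(H/n)^{(1-j/s)/2}$. This completes part a. $\square$

**Proof of Lemma 1.** Choose a smooth function $0\le\chi\le1$ that equals one on $U'$, is supported in $(1/(8M),7/8)^d$, and has derivatives of order $N$ bounded by $CM^N$. Put $s=\rho/M^2$ and let $|z|\le s$. We claim that, for a kink $\kappa$ of $F$ and any kink $\tilde\kappa$ outside $F$,
$$\Big|\int\chi\,\delta_z^N\kappa\,\delta_z^N\tilde\kappa\Big|\le CM^{-N}.\tag{9}$$

By (3), $\delta_z^N\kappa$ is bounded, and it is $O((Ms)^N)$ outside the slab $|u\cdot(1,y)|\le Cs$. The same holds for $\tilde\kappa$. If $\tilde\kappa$ is inactive, the smaller bound holds throughout the support of $\chi$. Thus (9) is immediate unless both kinks are active and their slabs meet at some $y_0\in[0,1]^d$.

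In that case, write $u'=t\tilde u'+p$ with $p$ orthogonal to $\tilde u'$. Here $|t|\le C$. Evaluating both affine functions at $y_0$ gives $u=t\tilde u+O(|p|+s)$. Both vectors have sup norm one, so the distance between the kinks is $O(|p|+s)$. Hence $|p|\ge c\rho$. The unit vector $a=p/|p|$ satisfies $a\cdot\tilde u'=0$ and $a\cdot u'\ge c\rho$.

We have $\delta_z^N\kappa=(z\cdot\nabla)^N\Phi$, where
$$\Phi(y)=\int_{[0,1]^N}\kappa\big(y+(t_1+\dots+t_N)z\big)\,dt.$$
The function $\Phi$ is bounded on the cube and depends only on $u'\cdot y$. Therefore, in the sense of distributions,
$$\delta_z^N\kappa=\Big(\frac{z\cdot u'}{a\cdot u'}\Big)^N(a\cdot\nabla)^N\Phi.$$
Integrate by parts $N$ times. Since $\delta_z^N\tilde\kappa$ is constant in the direction $a$, all derivatives fall on $\chi$. The integral is $O((sM/\rho)^N)$, which proves (9).

Summing (9) over pairs of kinks gives
$$\int\chi\,(\delta_z^NF)^2\le\int\chi\,[\delta_z^N(h\circ A)]^2+CM^{2-N}.$$
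All points at which the last integrand evaluates $h\circ A$ lie in $(0,1)^d$. The map $A$ stretches distances by at most $2\pi$. A change of variables completes the proof. $\square$

**Proof of Lemma 2.** Fix $z\ne0$ and a line parallel to $z$. Divide the line into intervals $I$ of length $s/8$, and let $I^*$ be the concentric interval of length $s$. If $I$ meets $U$, then $I^*\subset U'$. Rescale such an $I^*$ to $[-4,4]$, so that $I$ becomes $[-\frac12,\frac12]$.

The argument of each kink now has slope $O(Ms)=o(1/M)$. Replace each smooth branch by its Taylor polynomial of degree less than $N$, expanded at the breakpoint if that lies in the interval. Then $F$ is uniformly within $CM^{1-N}$ of a function
$$Q(t)=p(t)+\sum_{i\le k+1}b_i\tau_i(t-a_i)1\{t>a_i\},\tag{10}$$
where $p$ has degree less than $N$. In Case R, $\tau_i(t)=t^k$. In Case S, $\tau_i$ is an even polynomial of degree less than $N$, with $\tau_i(t)=t^2(1+o(1))$ and $\tau_i'(t)=2t(1+o(1))$ uniformly on $(0,8]$.

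We claim that every function of the form (10), whatever the size of its coefficients, satisfies
$$\sup_{[-1,1]}|Q|\le C\|Q\|_{L_2[-4,4]}.\tag{11}$$
Normalize the norm on the right to one. There are at most $k+2$ polynomial pieces. Call a piece long if its length is at least $1/(k+2)$. By equivalence of norms, the polynomial on a long piece has bounded coefficients. Both $[-4,-3]$ and $[3,4]$ meet long pieces. It therefore suffices to bound $Q$ in a gap between two successive long pieces, whose polynomials we denote by $Q_-$ and $Q_+$.

In Case R, let $a_1<\dots<a_l$ be the distinct breakpoints in the closed gap, so that $l\le k+1$. Since $Q_+-Q_-=\sum b_i(t-a_i)^k$, the moments $\sum b_ia_i^j$ are bounded for $j\le k$. Newton's interpolation formula gives, for any function $\varphi$,
$$\sum_ib_i\varphi(a_i)=\sum_{j=0}^{l-1}\varphi[a_1,\dots,a_{j+1}]\sum_ib_i\prod_{\nu=1}^j(a_i-a_\nu).$$
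For $\varphi(a)=(t-a)_+^k$, all divided differences of order at most $k$ are bounded. Hence $Q-Q_-$ is bounded in the gap.

In Case S, list the breakpoints in the closed gap as $a_1\le a_2\le a_3$, adding a term with coefficient zero if necessary. Then
$$Q=Q_-+b_1\tau_1(t-a_1)\ \text{ on }[a_1,a_2],\qquad Q=Q_+-b_3\tau_3(a_3-t)\ \text{ on }[a_2,a_3].$$
Put $X=b_1\tau_1(a_2-a_1)$ and $Y=b_3\tau_3(a_3-a_2)$. Continuity at $a_2$ gives $X+Y=O(1)$. If $a_2$ is an endpoint of the gap, one of $X,Y$ is zero, and so both are bounded. Otherwise, continuity of $Q'$ gives $\nu_1X-\nu_3Y=O(1)$, where the $\nu_i$ are values of $\tau_i'/\tau_i$ and are at least $1/8$. These two relations again bound $X$ and $Y$. Since the $\tau_i$ increase on $[0,8]$, (11) follows.

The function $Q$ has a bounded number of monotone pieces. By (11), its total variation on $[-1,1]$ is at most $C\|Q\|_{L_2[-4,4]}$. Bounding a squared integral by the supremum times the $L_1$-norm gives
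$$\int_{-1/2}^{1/2}|\delta_t^NQ|^2\le Ct\,\|Q\|_{L_2[-4,4]}^2\qquad(0\le t\le1/(2N)).$$
We may subtract any polynomial of degree less than $N$ from $Q$ without changing the left side.

Whitney's theorem, in its averaged form (DeVore and Lorentz, 1993, Chapter 6), gives
$$\inf_{\deg p<N}\|F-p\|_{L_2(I^*)}^2\le\frac Cs\int_0^s\int_{I^*}|\delta_t^NF|^2\,dy\,dt.$$
Returning to the original scale, we obtain, for $|z|\le s/M^4$,
$$\int_I|\delta_z^NF|^2\le\frac C{M^4s}\int_0^s\int_{I^*}|\delta_t^NF|^2\,dy\,dt+CsM^{2-2N}.$$
The intervals $I^*$ have bounded overlap. Sum over the $I$ that meet $U$, and integrate over the lines parallel to $z$. $\square$

**Proof of Lemma 3.** We assign a finite record to each network. Networks with the same record form a class. A star denotes the actual weights of the network being recorded.

*Step 1: coarse information.* In Case R, first record which coordinate of each $\theta_i$ is fixed, and its sign. For each basic form $L$ of each unit, record a number $t_L=\pm(1+M^{-8})^a$, with $a$ an integer, such that $|L(\theta_i^*)/t_L-1|\le M^{-8}$. By genericity there are at most $M^{C_0}$ possibilities per unit.

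Let $\Pi_i^0$ be the set of $\theta_i$ with $|L(\theta_i)/t_L-1|\le2M^{-8}$ for all $L$. It is a bounded convex polytope of dimension $P$, and $\theta_i^*$ is in its interior. On $\Pi_i^0$, every coordinate of every vector $c$ of the unit is constant up to a factor $1+O(M^{-8})$. This gives the first inequality of the lemma, and the second for kinks of level zero.

*Step 2: a few ratios suffice.* A *query* $\alpha$ consists of a frame, a kink of level $\ell\ge1$ in it, and an index $a\in\{0,\dots,d\}$. With $b$ as in the lemma, put $R_\alpha=c_a/c_b$ and $r_\alpha=M^{-\ell}$. For the queries of one unit, the functions
$$\frac{c_a(\theta)-R_\alpha(\theta^*)c_b(\theta)}{r_\alpha c_b(\theta^*)}=\frac{R_\alpha(\theta)-R_\alpha(\theta^*)}{r_\alpha}\cdot\frac{c_b(\theta)}{c_b(\theta^*)}$$
are affine and vanish at $\theta^*$. They span a space of dimension at most $P$. Choose among them a basis with the largest absolute determinant, and call the corresponding queries *essential*.

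By Cramer's rule, each of the other functions is a combination of the basis with coefficients in $[-1,1]$. Suppose that $\theta\in\Pi_i^0$ and that
$$|R_\alpha(\theta)-R_\alpha(\theta^*)|\le r_\alpha M^{-8}$$
for the essential queries. Then this inequality holds, up to a constant factor, for all queries of the unit. It is therefore enough to record the essential queries and the values $R_\alpha(\theta^*)$, rounded to multiples of $r_\alpha M^{-8}$. There are at most $Pq'$ of them. We record their number and then treat them in turn.

*Step 3: each answer serves $k+2$ units.* We maintain convex polytopes $\Pi_i\ni\theta_i^*$ that are determined by the record so far. Initially $\Pi_i=\Pi_i^0$.

For the next essential query, choose $k+2$ kinks of its $\ell$-cluster, including its own, all within distance $(k+1)r_\alpha$ of its own. This is possible because the cluster is connected.

These kinks belong to different units. To see this in Case S, suppose that two of them belong to one unit, and choose $j\ge1$ with $|u_j|\ge1/d$ for the first. Their ratios $c_0/c_j$ differ by $\pi/|c_j|\ge cn^{-\eta}$. Their closeness makes this difference $O(1/M)$, which is a contradiction.

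Record the frame, $\ell$, $a$, $b$ and the ordered list of the $k+2$ kinks. This has at most $M^{C_0}$ possibilities. For each of the kinks, the ratio $c_a/c_b$ is bounded on the current polytope of its unit, and its range is an interval. Let $W_\alpha$ be the least of the lengths of these intervals.

The actual values of the $k+2$ ratios differ by $O(r_\alpha)$. Hence $R_\alpha(\theta^*)$ lies in an interval of length $W_\alpha+Cr_\alpha$ that is determined by the record so far. The number of possibilities for its rounded value $t$ is at most
$$CM^8K_\alpha,\qquad K_\alpha=\max(1,W_\alpha/r_\alpha).\tag{12}$$
Record $t$, and intersect each of the $k+2$ polytopes with the set $|c_a/c_b-t|\le C_2r_\alpha$. The constant $C_2$ is chosen so that the actual weights satisfy this inequality with $C_2-1$. The polytopes remain convex because $c_b$ has constant sign on each of them.

Each of the $k+2$ volumes is multiplied by at most $C/K_\alpha$. This is trivial when $K_\alpha$ is bounded. When $K_\alpha$ is large, the affine function $(c_a-tc_b)/c_b(\theta^*)$ has a range of length at least $cW_\alpha$ on the old polytope, and it is $O(r_\alpha)$ on the new one. In a convex body of dimension $P$, a slab of relative width $\varepsilon$ contains at most the fraction $P\varepsilon$ of the volume. Indeed, the body contains the cones joining its largest parallel section to the two extreme points. This proves the assertion.

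*Step 4: counting.* The set $\theta_i^*+r(\Pi_i^0-\theta_i^*)$ survives every intersection, because on it each ratio used differs from its actual value by $O(rM^{-8})\le r_\alpha$. The final volume of $\Pi_i$ is therefore at least $r^P$ times its initial volume. Multiplying over the units gives
$$\prod_\alpha K_\alpha^{k+2}\le C^{q'}r^{-Pq'}.$$
By (12), along any record the product of the numbers of possibilities at the successive entries is at most $Z=M^{C_0q'}r^{-Pq'/(k+2)}$.

Generate a record at random, choosing each entry uniformly among its possibilities given the earlier entries. Every record that occurs has probability at least $1/Z$. There are thus at most $Z$ records. $\square$

**Proof of Theorem 2.** The perturbation to a generic network changes $\|h\|_2$ and $\omega(h,r)$ by $O(n^{-2})$. We may therefore take $h\in\mathcal N'$.

Let $K$ be a smooth probability density supported in the unit ball, and define
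$$S_sF=F-(-1)^N\int K(z)\,\delta_{sz}^NF\,dz.$$
This is convolution with $s^{-d}K_1(\cdot/s)$, for a fixed smooth function $K_1$ of compact support. Moreover,
$$\|F-S_sF\|_{L_2(U)}\le\sup_{|z|\le s}\|\delta_z^NF\|_{L_2(U)}.$$
In each frame, replace each kink $\kappa$ of level $\ell$ by $S_s\kappa$ with $s=M^{-\ell-7}$. This defines a function $\tilde h$ on $\mathcal X_n$. By (3), $|h-\tilde h|\le CM^{-5}$.

To bound the $L_2$ error on $A(U)$, group the kinks as follows.

- The inactive kinks contribute $O(M^{1-N})$, by (3).
- An active kink of level $\ell<J$ lies in an $(\ell+1)$-cluster with at most $k+1$ members, all of level $\ell$. Apply Lemma 2 with $s=M^{-\ell-3}$, and then Lemma 1 with $\rho=M^{-\ell-1}$. The cluster contributes at most $CM^{-2}\|h\|_2+Cn^{-5}$. There are at most $M$ such clusters.
- The kinks of level $J$ form a union of $J$-clusters. By Lemma 1 with $\rho=r$, they together contribute at most $\omega(h,r)+Cn^{-5}$.

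Since the number of frames is bounded,
$$\|h-\tilde h\|_{L_2(\mathcal X_n)}\le C\omega(h,r)+CM^{-1}\|h\|_2+Cn^{-4}.$$

It remains to place $\tilde h$ close to a linear space determined by the class of $h$. For $y\in U$, let
$$\Psi_s(\lambda,u)(y)=S_s[T(\lambda u\cdot(1,\cdot))](y).$$
For $1\le|u|_\infty\le2$ and $\lambda$ in the range of (3),
$$|\partial_\lambda^a\partial_u^\nu\Psi_s|\le Cs^{-|\nu|}\qquad(a+|\nu|\le N).\tag{13}$$
If $|u_i|\ge1/(4d)$ for some $i\ge1$, take $t=u\cdot(1,y')$ in place of $y_i'$ as a variable in the convolution integral. Then $u$ enters only through the smooth kernel and the Jacobian, while $\lambda$ enters only through $T(\lambda t)$. This gives (13). If there is no such $i$, then $|u\cdot(1,y')|\ge3/4$ on the unit cube, and (13) follows directly from (3).

Choose one representative $\bar h$ of each class in Lemma 3. On each box $A(U)$, take the constants and the derivatives of $\Psi_s$ of order less than $N$ at the points
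$$(\bar\lambda,\bar u)=(|\bar c_b|,\ \bar c/|\bar c_b|).$$
Here $\bar c$ runs over the kinks of $\bar h$, $b$ runs over the indices with $|\bar c_b|\ge|\bar c|_\infty/2$, and $s$ runs over $M^{-7},\dots,M^{-J-7}$. Extended by zero to the other boxes, these functions span a space of dimension at most $Cq$. Let $\mathcal V$ be the family of these spaces. Lemma 3 bounds its size as required.

By Lemma 3, each kink of $h$ has $|\lambda-\bar\lambda|\le C/M$ and $|u-\bar u|_\infty\le Cs/M$ for one of these points, where $s$ is its smoothing scale. Taylor's theorem and (13) give a function $v$ in the corresponding space with $\sup|\tilde h-v|\le CM^{1-N}$. $\square$

**Proof of Lemma 4.** For fixed $u$, the normal tail bound and Bernstein's inequality show that, outside an event of probability $4e^{-t}$,
$$|\langle e,u\rangle|\le\sigma\sqrt{2t}\,|u|_n,\qquad \big||u|_n^2-n\|u\|_{2,\mu}^2\big|\le\sqrt{2nt}\,\|u\|_\infty\|u\|_{2,\mu}+t\|u\|_\infty^2.$$
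The second inequality implies $\big||u|_n-\sqrt n\|u\|_{2,\mu}\big|\le3\sqrt t\,\|u\|_\infty$. Let $t$ be a large multiple of $H$ and take a union bound over the net. Since $\sum e_t^2\le2\sigma^2n$ with probability tending to one, passing from the net to the class adds $o(1)$ to each bound. $\square$

**Proof of Lemma 5.** Put
$$w=Mn^{-1/(2k+1)},\qquad S=\lfloor1/(wM^3)\rfloor,\qquad Q=\lfloor(q-q_0)/(k+2)\rfloor.$$
Let $b=P-d+1$, so that $b=2$ in Case S and $b=1$ in Case R. The spline
$$B(t)=\sum_{i=0}^{k+1}(-1)^i\binom{k+1}i(t-i)_+^k$$
is nonzero and is supported on $[0,k+1]$.

*The ridges.* Choose $S^{d-1}$ unit vectors $\xi$, at mutual distance at least $wM^2$ and within $C/M$ of the first coordinate vector. We use the window $[0,M^{-2}]$ and, in Case S, also its translate by $\Delta^{-1/2}$. In each window choose $QS$ offsets spaced $(k+1)w$ apart, and divide them into $Q$ sets of size $S$.

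Let $x_0$ be the center of $\mathcal X$. The *ridge* with direction $\xi$ and offset $a$ is
$$B\big((\xi\cdot(x-x_0)-a)/w\big).$$
In Case R a ridge is a network with $k+2$ units, and we call it an *atom*.

In Case S, take offsets $a<a'$, one in each window. Put $\lambda=\pi/(a'-a)$, which is of order $\sqrt\Delta$, and define $p_0,\dots,p_3$ by
$$\sum_{i=0}^3p_iz^i=(1-z)(1-2z\cos\lambda w+z^2).$$
Writing $t=\xi\cdot(x-x_0)$, the atom is
$$\frac4{(\lambda w)^2}\sum_{i=0}^3p_i\,\psi\big(\lambda(t-a-iw)-\pi/2\big)=B_\lambda\Big(\frac{t-a}w\Big)+B_\lambda\Big(\frac{t-a'}w\Big),$$
where $B_\lambda(t)=4(\lambda w)^{-2}\sum_ip_iT(\lambda w(t-i))$. The zeros of the defining polynomial make the constant and cosine terms cancel for $t\ge3$. Hence $B_\lambda$ is supported on $[0,3]$. On that interval, $B_\lambda=B+O(\lambda^2w^2)=B+O(M^{-2})$.

In both cases an atom uses $k+2$ units, with output weights $O(w^{-k})$ and input weights $O(\sqrt\Delta)$. Up to the stated remainder it is a sum of $b$ parallel ridges. For $1\le i\le Q$, the $i$th *group* consists of the $S^P$ atoms whose offsets come from the $i$th set in each window. Atoms in different groups share no ridge.

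*Their inner products.* The directions and offsets lie in shrinking neighborhoods. The density of $\xi\cdot(x-x_0)$ is therefore $\rho_0+o(1)$ on the supports of all the ridges, for some constant $\rho_0>0$. Distinct parallel ridges have disjoint supports, apart from their boundaries. The supports of two nonparallel ridges meet in a set of measure $O(w/M^2)$.

Divide each atom by $(bw\rho_0\int B^2)^{1/2}$. Two normalized atoms $\phi,\phi'$ then have inner product
$$(1+o(1))\,\frac{\text{number of shared ridges}}b+O(M^{-2})\tag{14}$$
in $L_2(\mu)$, uniformly. The product $\phi\phi'$ has sup norm and variance $O(1/w)$. The number of pairs is polynomial in $n$, and $nw/M^4\ge\sqrt n$. By Bernstein's inequality, (14) also holds for all the sample inner products $n^{-1}\sum_t\phi(x_t)\phi'(x_t)$, with probability tending to one. Condition on such inputs.

*The best atom in a group.* The variables $Z_\phi=\langle e,\phi\rangle/(\sigma\sqrt n)$ are jointly normal with covariances (14). Attach independent standard normal variables to the ridges, and let $Z_\phi'$ be $b^{-1/2}$ times their sum over the ridges of $\phi$. For $\phi\ne\phi'$ we have $E(Z_\phi'-Z_{\phi'}')^2\ge1$. By (14) and the Sudakov–Fernique inequality, in each group
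$$E\max Z_\phi\ge(1-o(1))\,E\max Z_\phi'.$$

Let $z$ be the point whose upper standard normal tail probability is $S^{-P/b}$. For a given direction, the probability that each of its $b$ sets of offsets contains a variable exceeding $z$ is at least
$$(S^{1-P/b}/2)^b\ge\frac1{4S^{d-1}}.$$
The directions are independent, so $\max Z_\phi'\ge\sqrt b\,z$ with probability at least $1-e^{-1/4}$. The maximum has variance at most one, so its mean is at least $\sqrt b\,z-C$. Finally, $\sqrt b\,z=(1+o(1))\tau$, where $\tau=\sqrt{2P\log S}$.

*The network.* Let $\phi_i$ maximize $Z_\phi$ in the $i$th group. The sum $\sum_iZ_{\phi_i}$ has mean at least $(1-o(1))Q\tau$ and standard deviation at most $2Q$. It is therefore at least $(1-o_p(1))Q\tau$. Put
$$h^*=\frac{\sigma\tau}{\sqrt n}\sum_{i=1}^Q\phi_i.$$
By (14) and $Q\le M$, we have $|h^*|_n^2=(1+o(1))\sigma^2Q\tau^2$. Hence
$$G(h^*)\ge(1-o_p(1))\sigma^2Q\tau^2.$$
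This is the asserted bound, because $Q\sim q/(k+2)$ and $\log S\ge(\log n)/(2k+1)-5\log M$.

The network $h^*$ has at most $q-q_0$ units. Its output weights have absolute sum
$$O(Q\tau n^{-1/2}w^{-k-1/2})=O(Q\tau M^{-k-1/2})=o(1).$$
Its input weights have absolute sum $O(q\sqrt\Delta)=o(q\Delta)$. Thus $g_0+h^*\in\Lambda(q,\Delta)$. $\square$

**Proof of Lemma 6.** Let $a$ be the largest even integer with $m'=a+(d+1)/2\le m$. Then $a\ge2$ and $m'>m-2$. We use two results on the dictionary of functions $(\xi\cdot x+b)_+^a$, with $|\xi|=1$ and $b$ in a sufficiently large bounded interval.

- On a ball, every function with Sobolev smoothness $a+(d+1)/2$ in $L_2$ lies in a multiple of the closed symmetric convex hull of the dictionary (Mao, Siegel and Xu, 2024, Theorem 1).
- Every member of that hull is within $CI^{-1/2-(2a+1)/(2d)}$, in $L_2$, of a combination of $I$ dictionary elements whose coefficients have absolute sum at most $C$ (Siegel and Xu, 2024).

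Extend $f$ to a ball containing $\mathcal X$, and take $I=\lfloor q/(\log n)^2\rfloor$. The squared error is $O(I^{-2m'/d})$. By (4), $q/n$ is of order $q^{-(2m+4)/(d+1)}$. Since
$$\frac{m'}d>\frac{m-2}d\ge\frac{m+2}{d+1},$$
the squared error is $o(q/n)$.

It remains to reproduce $u_+^a$, for $u$ in a fixed interval $[-R,R]$, by cosine squashers. For $0\le\lambda\le\pi/R$,
$$F_u(\lambda):=\psi(\lambda u-\pi/2)=(1-\cos\lambda u_+)/2,\qquad F_u^{(a)}(0)=\pm u_+^a/2.$$
Put $L=\lceil\log n\rceil$. By Markov's polynomial inequality, the functional $p\mapsto p^{(a)}(0)$ has norm at most $CL^{2a}$ on polynomials of degree at most $L$, with the sup norm on $[0,\pi/R]$. By duality and Carathéodory's theorem it equals $\sum_ib_ip(\lambda_i)$, with at most $L+2$ nodes and $\sum|b_i|\le CL^{2a}$.

Applying this identity to the Taylor polynomial of $F_u$ gives
$$\sup_{|u|\le R}\Big|\sum_ib_iF_u(\lambda_i)-F_u^{(a)}(0)\Big|\le CL^{2a}\frac{\pi^{L+1}}{(L+1)!}\le\frac1n.$$
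Make this substitution in each of the $I$ terms. The resulting network has $O(q/\log n)$ units, bounded input weights, and output weights of absolute sum $O((\log n)^{2a})$. It satisfies Condition ii. $\square$

**Proof of Corollary 1.** Condition i holds with $\eta=(d+3)/(2m)$. Condition ii holds by Lemma 6, and Condition iii is immediate. Choose $m_0\ge4d+2$ so large that $\eta\le\eta_0$ and $C_0\sqrt\eta\le c_\psi/2$ for all $m\ge m_0$. Apply Theorem 1 with $k=2$. $\square$

**Proof of Corollary 2.** Take $g_0=f$. The gradient of $f$ is constant on each of finitely many polyhedra, so $f\in W^s$ for all $s<3/2$. Theorem 1 applies with $k=1$ and every sufficiently small $\eta>0$. $\square$
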